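\documentclass[a4paper,10pt,onecolumn]{article}
\usepackage{mathptmx}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\sat}{sat}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\re}{Re}

\title{\LARGE\bf Router management without knowledge of the delays:\\
global stability of fluid TCP Reno on networks with constant
heterogeneous delays}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper asks whether routers alone can stabilize TCP Reno when they know
nothing about the delays. We construct an AQM ({\it Active Queue Management})
in which each link adjusts one marking probability from its target capacity,
its arrival rate, its number of sessions and the rate of its slowest session.
We study the nonlinear fluid model with constant heterogeneous delays and
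windows of at least one packet. With fixed numerical constants, the law makes
the optimal rate allocation globally asymptotically stable on every network
whose targets allow each session more than one packet per round trip. At a
single router, a variant also covers sending rates that depend on the queueing
delay, the delays in the arguments being kept constant. It empties the queue in
finite time and enforces any prescribed allocation whose total is below capacity
and whose windows exceed one packet. Finally, we show that no smooth
finite-dimensional AQM that observes only the aggregate rate yields, for all
loads and delays, a unique and linearly stable equilibrium at the target rate.
\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{INTRODUCTION}

A router controls the TCP sources that cross it by marking some of their
packets. The rule that sets the marking probability, the AQM, closes a feedback
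loop whose gain and delays depend on the whole network, and the router knows
neither. Low et al.\ \cite{Low03} showed that the loop formed by TCP Reno and
RED ({\it Random Early Detection}) loses stability when the delay or the
capacity grows. This was widely read as evidence that no AQM would remain stable
at all scales \cite{Kat02}, and the scalable designs that followed replace the
source algorithm as well \cite{Low03}, \cite{Pag05}, \cite{Kat02}. The
recommendation that an AQM should need no tuning by the operator nevertheless
remains in force \cite{RFC}.

Control theory has supplied many designs that leave the sources unchanged. The
PI controller of \cite{Hol02} is computed from bounds on the load and on the RTT
({\it Round Trip Time}). For general topologies, local stability conditions are
given in \cite{Vin02}, \cite{Han04} and \cite{Liu05}. The last of these is the
closest to our aim: its AQM locally stabilizes Reno with heterogeneous delays,
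using a gain chosen from a bound on the RTTs. Self-tuning schemes estimate
network parameters on line and insert them in a local design \cite{Zha03},
\cite{Bhu26}, and the recent network analysis \cite{Gup26} is also local. Global
results are known without delays \cite{Wen04}, and with heterogeneous delays for
static price functions of limited slope \cite{Yin06}, which do not regulate the
load to a target. We know of no earlier AQM that has been proved to regulate
Reno globally on general networks without information on the delays.

Our starting point is the work of Ariba, Gouaisbaut and Labit \cite{Ari09}. They
consider one router and heterogeneous sources, linearize the model, and search
for gains through a bilinear matrix inequality that contains every delay. Two of
their choices are essential here. They keep the model of \cite{Low02}, in which
the whole window equation is multiplied by the delayed acknowledgment rate, and
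they let the router measure the rate of each flow. The rate that a router
measures is exactly the rate at which the source will later process that
router's marks. Hence all the routers on a path have access to the clock of the
source, although none of them knows a delay. We use this clock to limit the
speed of the marking probabilities, and obtain three results.
\begin{itemize}
\item For constant RTTs, one explicit law is globally stabilizing for all
topologies, delays, capacities and loads, provided that the targets allow each
session more than one packet per RTT (Theorem \ref{th:main}). On one link, its
local time constant is at most seven congestion periods of the slowest session
(Proposition \ref{prop:speed}).
\item For the nonlinear single-router model of \cite{Ari09}, with its queue and
with constant delays in the arguments, a variant enforces prescribed rates and
empties the queue from any initial state. The total target must be below
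capacity and the target windows above one packet (Theorem \ref{th:queue}).
\item Some information on the flows is needed. A smooth finite-dimensional AQM
driven by the aggregate rate alone cannot give a unique, linearly stable
equilibrium at the target for all loads and delays (Theorem \ref{th:no}).
\end{itemize}
Several ingredients are classical. The description of the equilibrium by a
utility problem comes from \cite{Kel98}, \cite{Low03b}, the use of the dual
function as a Lyapunov function from \cite{Low99}, and storage functions for
flow control from \cite{Wen04}. The splitting of the RTT into forward and
backward delays is central to the linear theory \cite{Vin02}, \cite{Pag05}.
Scheduling a gain by the marking probability and the load is in the spirit of
\cite{Zha03}. The new elements are the speed limit and the nonlinear
dissipation inequality that it yields, whose constants do not depend on the
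network.

Section \ref{sec:model} describes the model and the control law. Section
\ref{sec:global} proves global stability. Section \ref{sec:qos} deals with the
quality of service (QoS) at a single router, and Section \ref{sec:no} with the
converse. An example is given in Section \ref{sec:ex}.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{NETWORK DYNAMICS}\label{sec:model}

We consider finitely many links $l$ and sources $i$. Source $i$ holds
$\eta_i\ge1$ identical sessions and uses a nonempty set $\mathcal R_i$ of links.
Link $l$ carries a nonempty set $\mathcal S_l$ of sources, hence
$N_l=\sum_{i\in\mathcal S_l}\eta_i$ sessions. For $l\in\mathcal R_i$, the
forward and backward delays are nonnegative constants such that
\[
\tau^f_{li}+\tau^b_{li}=\tau_i>0 ,
\]
and we put $\bar\tau=\max_i\tau_i$. Let $W_i$ be the window of a session, $x_i$
its rate and $p_l$ the marking probability of link $l$. Links mark
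independently, and marking does not remove packets. The arrival rate $y_l$, the
end-to-end probability $q_i$ and the acknowledgment rate $a_i$ are
\begin{equation}\label{eq:signals}
y_l(t)=\sum_{i\in\mathcal S_l}\eta_ix_i(t-\tau^f_{li}),\qquad
q_i(t)=1-\prod_{l\in\mathcal R_i}\bigl(1-p_l(t-\tau^b_{li})\bigr),\qquad
a_i(t)=x_i(t-\tau_i).
\end{equation}
The windows obey the Reno equation of \cite{Low02}, \cite{Ari09}, to which we
add the constraint that a window holds at least one packet:
\begin{equation}\label{eq:reno}
\dot W_i=\left[a_i\left(\frac{1-q_i}{W_i}-\frac{W_i\,q_i}{2}\right)
\right]^+_{W_i-1}.
\end{equation}
Here $[v]^+_z=v$ if $z>0$, and $[v]^+_0=\max(v,0)$. Except in Theorem
\ref{th:queue}, we take
\begin{equation}\label{eq:rate}
x_i=W_i/\tau_i .
\end{equation}
This is the usual model when each link regulates its load to a target $c_l$
below its physical capacity, so that queueing delays are neglected.

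Since $W_i\ge1$, no AQM can bring $y_l$ below
$h_l=\sum_{i\in\mathcal S_l}\eta_i/\tau_i$. Our only assumption on the network is
\begin{equation}\label{eq:feas}
h_l<c_l\quad\text{for every }l .
\end{equation}

Let $m_l(t)=\min_{i\in\mathcal S_l}x_i(t-\tau^f_{li})$ be the arrival rate of
the slowest session at link $l$, and let $\sat_h(v)=\max(-h,\min(h,v))$. We
propose the law
\begin{equation}\label{eq:aqm}
\boxed{\ \dot p_l=p_l^2\,(1-p_l)\,
\sat_{\varepsilon m_l}\!\left(\frac{y_l-c_l}{2N_l}\right)\ }
\qquad 0<\varepsilon\le\tfrac14 .
\end{equation}
The value $\varepsilon=1/4$ can be used on every network; smaller values are
needed only in Theorem \ref{th:queue}. The law has the following features:
\begin{itemize}
\item it uses only present values of local quantities, and applies the same
probability to all packets;
\item it contains no delay, no bound on a delay and no hop count;
\item the mean number $1/p_l$ of packets between two marks changes by at most
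$\varepsilon$ while the slowest session delivers one packet.
\end{itemize}

An initial history is {\it admissible} if it is continuous on $[-\bar\tau,0]$,
with $W_i\ge1$ and $0<p_l<1$. The right-hand sides are locally Lipschitz apart
from the reflection in \eqref{eq:reno}, and reflection is a Lipschitz map for
the uniform norm. The usual contraction argument therefore gives a unique
locally Lipschitz solution, which depends continuously on its history, also at
histories with $p_l=0$. From $\frac{d}{dt}W_i^2\le2W_i(t-\tau_i)/\tau_i$ we get
$W_i(t)=O(t)$, and $|\dot p_l|\le\varepsilon m_lp_l(1-p_l)$. So the solution
exists for all $t\ge0$, with $0<p_l<1$. Relations that involve derivatives are
understood almost everywhere.

To describe the equilibrium, introduce the prices
\[
\lambda_l=-\ln(1-p_l),\qquad
\Lambda_i(t)=-\ln(1-q_i(t))=\sum_{l\in\mathcal R_i}\lambda_l(t-\tau^b_{li}),
\]
and the bounded, increasing, strictly concave utilities
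$U_i(x)=\int_{1/\tau_i}^x\ln\bigl(1+2/(\tau_i\xi)^2\bigr)\,d\xi$. For a constant
price $\Lambda>0$, the stationary rate of \eqref{eq:reno}--\eqref{eq:rate} is
\[
\bar x_i(\Lambda)=\frac1{\tau_i}\max\Bigl(1,\sqrt{2/(e^\Lambda-1)}\Bigr).
\]
It is the unique maximizer in
$\Phi_i(\Lambda)=\sup_{x\ge1/\tau_i}\bigl(U_i(x)-\Lambda x\bigr)$, so that
$\Phi_i'=-\bar x_i$ on $(0,\infty)$. The function $\Phi_i$ is continuous on
$[0,\infty)$ and affine on $[\ln3,\infty)$, hence uniformly continuous. The
desired allocation $x^*$ is the unique solution of
\begin{equation}\label{eq:num}
\max\ \sum_i\eta_iU_i(x_i)\quad\text{subject to}\quad
x_i\ge1/\tau_i,\qquad\sum_{i\in\mathcal S_l}\eta_ix_i\le c_l .
\end{equation}
Its dual function is
\begin{equation}\label{eq:dual}
D(\lambda)=\sum_lc_l\lambda_l+\sum_i\eta_i\Phi_i\Bigl(\sum_{l\in\mathcal R_i}
\lambda_l\Bigr)\ \ge\ \sum_l(c_l-h_l)\lambda_l,\qquad\lambda\ge0 .
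\end{equation}
By \eqref{eq:feas}, $D$ is coercive. Let $D^*$ be its minimum and $\mathcal M$
the compact set of its minimizers, which are the Lagrange multipliers of the
capacity constraints. For $\lambda^*\in\mathcal M$, each sum
$\sum_{l\in\mathcal R_i}\lambda_l^*$ is positive and $\bar x_i$ maps it to
$x_i^*$. Thus $(x^*,\lambda^*)$ is a constant solution of the closed loop.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{GLOBAL STABILIZATION: ANALYSIS OF THE AQM}\label{sec:global}

We first show that, after a transient, every window stays close to the
stationary value for its current price. We then bound the effect of the
remaining lag by a dissipation inequality for each source, and add these
inequalities over the network. The following lemma removes the hop count from
all the estimates.

\begin{lemma}\label{lem:hop}
If $p_1,\dots,p_n\in[0,1)$ and $q=1-\prod_j(1-p_j)\le4/5$, then
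$\sum_jp_j^2\le q^2$.
\end{lemma}

\begin{proof}
By induction it suffices to treat $n=2$. In that case
$q^2-p_1^2-p_2^2=p_1p_2\bigl(2(1-q)-p_1p_2\bigr)$. Since
$(1-p_1)+(1-p_2)\ge2\sqrt{1-q}$, we have
$p_1p_2\le(1-\sqrt{1-q})^2\le(1-5^{-1/2})^2<2/5\le2(1-q)$.
\end{proof}

Put $\rho_l=\dot\lambda_l/p_l=p_l\sat_{\varepsilon m_l}
\bigl((y_l-c_l)/(2N_l)\bigr)$. The law \eqref{eq:aqm} gives
\begin{equation}\label{eq:link}
|\rho_l|\le\varepsilon p_lm_l,\qquad
\dot\lambda_l\,(y_l-c_l)\ge2N_l\rho_l^2 .
\end{equation}
For {\it every} link $l\in\mathcal R_i$ we have
$m_l(t-\tau^b_{li})\le x_i(t-\tau^b_{li}-\tau^f_{li})=a_i(t)$. With Lemma
\ref{lem:hop}, this yields, for $t\ge\bar\tau$, the speed limit
\begin{equation}\label{eq:slew}
|\dot\Lambda_i|\le\varepsilon\,a_i\,q_i^2\qquad\text{whenever }q_i\le4/5 .
\end{equation}

We now fix a source and omit its index. Define
\[
V=W^2,\qquad\Omega=\frac{2(1-q)}q,\qquad u=\frac\Omega V-1,\qquad
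r=\frac{\dot V}V,\qquad\mu=\frac{4\varepsilon}3\le\frac13 .
\]
The source is called {\it pinned} when $W=1$ and $q>2/3$, and {\it free}
otherwise. Equation \eqref{eq:reno} says that $r=aqu$ when it is free and $r=0$
when it is pinned. Since $\dot\Omega/\Omega=-\dot\Lambda/q$, inequality
\eqref{eq:slew} reads
\begin{equation}\label{eq:slew2}
|\dot\Omega/\Omega|\le\varepsilon aq\qquad\text{whenever }\Omega\ge1/2 .
\end{equation}
So $V$ relaxes to $\Omega$ at the rate $aq$, while $\Omega$ moves at a fraction
of this rate.

\begin{lemma}\label{lem:track}
Let $W$ satisfy \eqref{eq:reno}, and let \eqref{eq:slew} hold for
$t\ge\bar\tau$. Assume that $0<a(t)\le W(t-\tau)/\tau$ and that
$\int^\infty a=\infty$. Then there is $t_0\ge\bar\tau$ such that, for
$t\ge t_0$:
\begin{itemize}
\item[(a)] $\max\bigl(1,\Omega/(1+\mu)\bigr)\le V\le
\max\bigl(1,\Omega/(1-\mu)\bigr)$;
\item[(b)] when the source is free, $|u|\le\mu$, $q\le3/4$ and $qW\le\sqrt3/2$;
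\item[(c)] $|\ln(W(t')/W(t))|\le0.725\,\varepsilon<\ln(6/5)$ for
$t'\in[t-\tau,t]$;
\item[(d)] $aq\le6/(5\tau)$.
\end{itemize}
\end{lemma}

\begin{proof}
We have $\int^\infty aq=\infty$. Otherwise $\ln\max(1,\Omega)$ would be bounded
by \eqref{eq:slew2}, so $q$ would be bounded away from zero, and
$\int^\infty a$ would be finite.

Consider the locally Lipschitz functions
\[
Z_+=\ln V-\ln\max\Bigl(1,\frac\Omega{1-\mu}\Bigr),\qquad
Z_-=\ln\max\Bigl(1,\frac\Omega{1+\mu}\Bigr)-\ln V .
\]
Both maxima are constant for $\Omega\le2/3$. By \eqref{eq:slew2}, their
logarithms therefore have derivatives bounded in modulus by $\varepsilon aq$. If
$Z_+>0$, then $V>1$ and $u<-\mu$. If $Z_->0$, then $\Omega>1$ and $u>\mu$. In
both cases the source is free, and
\begin{equation}\label{eq:Z}
\dot Z_\pm\le-(\mu-\varepsilon)aq=-\tfrac13\varepsilon aq
\qquad\text{on }\{Z_\pm>0\}.
\end{equation}
Hence $Z_\pm\le0$ from some time $t_1\ge\bar\tau$ on, which is (a).

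Let $t\ge t_1$ and let the source be free. Then (a) gives $u\le\mu$, and also
$u\ge-\mu$ if $V>1$. If $V=1$, then $q\le2/3$ and $u\ge0$. Thus
$\Omega\ge\frac23V\ge\frac23$, whence $q\le3/4$ and
$(qW)^2\le\frac32q^2\Omega=3q(1-q)\le3/4$. This is (b).

Let $\Gamma(t)=\max_{[t-\tau,t]}W/W(t)$. By (b), for $t\ge t_1$,
\begin{equation}\label{eq:Gamma}
\Bigl|\frac{\dot W}W\Bigr|=\frac{|r|}2
\le\frac\mu2\cdot\frac{\sqrt3}2\cdot\frac\Gamma\tau
=\frac{\varepsilon\,\Gamma}{\sqrt3\,\tau}.
\end{equation}
There is $t_2\ge t_1$ with $\Gamma(t_2)\le1.04$. If not, from any time after
$t_1$ we could step back by at most $\tau$ and multiply $W$ by more than $1.04$.
Repeating this until we pass $t_1$ would give
$W(t)\le1.04^{-(t-t_1)/\tau}\max_{[t_1-\tau,t_1]}W$, which contradicts $W\ge1$
for large $t$. As long as $\Gamma\le5/4$ on $[t_2,t]$, \eqref{eq:Gamma} gives
$|\dot W/W|\le0.725\,\varepsilon/\tau$ on this interval, and so
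$\Gamma(t)\le1.04\cdot\frac65<\frac54$. By continuity, $\Gamma<5/4$ on
$[t_2,\infty)$. This proves (c) with $t_0=t_2+\tau$. Finally, $qW\le1$ whether
the source is free or pinned, so (d) follows from (c).
\end{proof}

Under \eqref{eq:rate} we have $a\ge1/\tau$, and the lemma applies to every
source. Write $\bar x=\bar x(\Lambda(t))$. Let $\sigma=\dot\Lambda/q$ when
$q\le4/5$, and $\sigma=0$ otherwise. The Cauchy--Schwarz inequality and Lemma
\ref{lem:hop} give
\begin{equation}\label{eq:sigma}
\sigma_i(t)^2\le\sum_{l\in\mathcal R_i}\rho_l(t-\tau^b_{li})^2 .
\end{equation}
We measure the lag of the source by the nonnegative quantities
\[
S=\Phi(\Lambda)-U(x)+\Lambda x,\qquad
E(t)=\frac{12}5S(t)+\frac8{45}\int_{t-\tau}^t\Bigl(1-\frac{t-s}\tau\Bigr)
r(s)^2\,ds .
\]

\begin{lemma}\label{lem:diss}
Under \eqref{eq:rate}, for $t\ge t_0$,
\begin{equation}\label{eq:S}
q\,|x-\bar x|\le\tfrac23|r|,\qquad
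\tfrac{12}5\dot S\le\sigma^2-\tfrac49r^2 ,
\end{equation}
and for $t\ge t_0+\tau$,
\begin{equation}\label{eq:diss}
\dot E+\dot\Lambda\,(a-\bar x)\le\tfrac{19}{10}\sigma^2-\tfrac2{45}r^2 .
\end{equation}
\end{lemma}

\begin{proof}
We have $\dot S=\dot\Lambda(x-\bar x)-(U'(x)-\Lambda)\dot x$. When the source is
pinned, $x=\bar x$ and $r=0$, so \eqref{eq:S} holds. Suppose that it is free.
Then $\dot\Lambda=q\sigma$. Put $\theta=a/x$, so that $5/6\le\theta\le6/5$ and
$qxu=r/\theta$. Since $\bar x$ is the point of $[1/\tau,\infty)$ closest to
$\sqrt\Omega/\tau=x\sqrt{1+u}$,
\[
q|x-\bar x|\le\frac{qx|u|}{1+\sqrt{1+u}}\le\frac59\,\frac{|r|}\theta ,
\]
where we used $1+\sqrt{2/3}>9/5$. This gives the first part of \eqref{eq:S}.
Next,
\[
U'(x)-\Lambda=\ln\bigl((1-q)(1+2/V)\bigr)=\ln(1+qu),\qquad\dot x=xr/2 .
\]
We have $|qu|\le1/4$, and $\ln(1+v)/v\ge4\ln(5/4)>8/9$ for $0<|v|\le1/4$. Hence
$(U'(x)-\Lambda)\dot x\ge\frac49r^2/\theta$, and
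\[
\dot S\le\frac1\theta\Bigl(\frac59|\sigma||r|-\frac49r^2\Bigr)
\le\frac2{9\theta}\Bigl(\frac{25}{16}\sigma^2-r^2\Bigr)
\le\frac5{12}\sigma^2-\frac5{27}r^2 .
\]
This completes the proof of \eqref{eq:S}.

Write $\langle g\rangle(t)=\tau^{-1}\int_{t-\tau}^tg$. We claim that, for
$t\ge t_0+\tau$,
\begin{equation}\label{eq:cross}
\dot\Lambda\,(a-\bar x)\le|\sigma|\Bigl(\tfrac23|r|+\tfrac8{15}
\langle|r|\rangle\Bigr).
\end{equation}
If $q(t)\le4/5$, then $qW\le\sqrt3/2$ at time $t$, even if the source is pinned.
By Lemma \ref{lem:track}(c),
\[
q|a-x|\le\frac{q(t)}{2\tau}\int_{t-\tau}^tW|r|
\le\frac12\cdot\frac{\sqrt3}2\cdot\frac65\langle|r|\rangle
\le\frac8{15}\langle|r|\rangle ,
\]
and \eqref{eq:cross} follows from \eqref{eq:S}. Now let $q(t)>4/5$. By Lemma
\ref{lem:track}(a), $W=1$ at all times after $t_0$ at which $q\ge3/4$. While
$3/4\le q\le4/5$ we thus have $a\le6/(5\tau)$, and \eqref{eq:slew} gives
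\[
|\dot\Lambda|\le\frac14\cdot\frac{16}{25}\cdot\frac6{5\tau}
=\frac{0.192}\tau<\frac{\ln5-\ln4}\tau .
\]
So $q$ needs more than the time $\tau$ to rise from $3/4$ to $4/5$. It follows
that $q(t-\tau)\ge3/4$ and $a(t)=1/\tau=\bar x$, and \eqref{eq:cross} holds
again.

Using $|\sigma||v|\le\frac34\sigma^2+\frac13v^2$, we bound the right-hand side
of \eqref{eq:cross} by
$\frac9{10}\sigma^2+\frac29r^2+\frac8{45}\langle r^2\rangle$. On the other hand,
$\dot E\le\sigma^2-\frac49r^2+\frac8{45}(r^2-\langle r^2\rangle)$. The sum of
these two bounds is \eqref{eq:diss}.
\end{proof}

It remains to connect the sources to the links. From now on $t_0$ is common to
all the sources. Define
\[
\mathcal L_0(t)=\sum_lc_l\lambda_l(t)+\sum_i\eta_i\Bigl(\Phi_i(\Lambda_i(t))
-\sum_{l\in\mathcal R_i}\int_{t-\tau^b_{li}}^t
\dot\lambda_l(s)\,x_i(s-\tau^f_{li})\,ds\Bigr).
\]
At the lower end of each integral, the factor $x_i(s-\tau^f_{li})$ equals
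$a_i(t)$, whatever the link. Therefore
\[
\dot{\mathcal L}_0=-\sum_l\dot\lambda_l(y_l-c_l)
+\sum_i\eta_i\dot\Lambda_i(a_i-\bar x_i).
\]
Our Lyapunov--Krasovskii functional is
\[
\mathcal L(t)=\mathcal L_0(t)+\sum_i\eta_i\Bigl(E_i(t)+\frac{19}{10}
\sum_{l\in\mathcal R_i}\int_{t-\tau^b_{li}}^t\rho_l(s)^2\,ds\Bigr).
\]
By \eqref{eq:link}, \eqref{eq:sigma} and \eqref{eq:diss}, for
$t\ge t_0+\bar\tau$,
\begin{equation}\label{eq:lyap}
\dot{\mathcal L}\le-\frac1{10}\sum_lN_l\rho_l^2-\frac2{45}\sum_i\eta_ir_i^2 .
\end{equation}
This inequality leads to the main result.

\begin{theorem}\label{th:main}
Consider any network \eqref{eq:signals}--\eqref{eq:rate} that satisfies
\eqref{eq:feas}, under the AQM \eqref{eq:aqm}.
\begin{itemize}
\item[(i)] For every admissible history, $x(t)\to x^*$ and
$\dist(\lambda(t),\mathcal M)\to0$ as $t\to\infty$.
\item[(ii)] Let $\lambda^*\in\mathcal M$ and $\delta>0$. If an admissible history
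of $(x,\lambda)$ is close enough to $(x^*,\lambda^*)$ in the uniform norm, then
$|x(t)-x^*|+\dist(\lambda(t),\mathcal M)<\delta$ for all $t\ge0$.
\end{itemize}
\end{theorem}

\begin{proof}
{\it Bounds.} By Lemma \ref{lem:track}(d), for $s\ge t_0$ and
$l\in\mathcal R_i$,
\[
p_l(s)\,x_i(s-\tau^f_{li})\le(q_ia_i)(s+\tau^b_{li})\le\frac6{5\tau_i}.
\]
Hence $\rho_l$ is bounded, and the integrands in $\mathcal L_0$ are at most
$6|\rho_l|/(5\tau_i)$ in modulus. Moreover $|\dot\lambda_l|\le|\rho_l|$, and the
$\Phi_i$ are uniformly continuous. So there is a finite nondecreasing function
$\omega$, which depends only on the network and tends to $0$ at $0$, such that
\begin{equation}\label{eq:mod}
|\mathcal L_0(t)-D(\lambda(t))|\le
\omega\Bigl(\sum_l\int_{t-\bar\tau}^t|\rho_l|\Bigr),
\qquad t\ge t_0+\bar\tau .
\end{equation}
The right-hand side is bounded, $\mathcal L\ge\mathcal L_0$, and $\mathcal L$ is
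nonincreasing. By \eqref{eq:dual}, $\lambda$ is bounded and $\mathcal L$ is
bounded below. By \eqref{eq:lyap}, all the $\rho_l$ and $r_i$ are square
integrable.

Each $\Lambda_i$ is also bounded away from zero. Indeed, Lemma \ref{lem:track}
gives $a_i\ge\frac5{6\tau_i}\sqrt{3\Omega_i/4}$. When $\Lambda_i(t)$ is below a
fixed positive threshold, we thus have $y_l(t-\tau^b_{li})\ge a_i(t)>c_l$ for all
$l\in\mathcal R_i$, and so $\dot\Lambda_i(t)>0$. By Lemma \ref{lem:track}(a), $x$
is bounded. Consequently $x$ and $\lambda$ are uniformly Lipschitz for large
$t$, and so are $\rho_l$ and $x_i-\bar x_i(\Lambda_i)$. The latter function is
square integrable by \eqref{eq:S}. A square integrable Lipschitz function tends
to zero, whence
\begin{equation}\label{eq:lim}
\rho_l\to0,\qquad\dot\lambda_l\to0,\qquad x_i-\bar x_i(\Lambda_i)\to0 .
\end{equation}

{\it Convergence.} Let $(x(t_k),\lambda(t_k))\to(x',\lambda')$ with
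$t_k\to\infty$. By \eqref{eq:lim}, for every fixed $s$,
\[
x_i(t_k+s)\to\bar x_i\Bigl(\sum_{l\in\mathcal R_i}\lambda'_l\Bigr)=x_i' .
\]
So $y_l(t_k)\to y_l'=\sum_{i\in\mathcal S_l}\eta_ix_i'$. Since $\rho_l\to0$ and
$m_l\ge1/\bar\tau$, we get $y_l'=c_l$ for all $l$ in $J=\{l:\lambda_l'>0\}$.
These are the Karush--Kuhn--Tucker conditions for the problem obtained from
\eqref{eq:num} by keeping only the capacity constraints in $J$. By strict
concavity, each $J$ allows at most one $x'$. The limit set of the bounded curve
$x(t)$ is therefore finite. It is also connected, so $x(t)$ converges to a point
$x'$. If $y_l'>c_l$ for some $l$, then eventually $\dot\lambda_l\ge\kappa p_l^2$
with a constant $\kappa>0$, and $\lambda_l$ is unbounded. This is impossible, so
$x'$ satisfies all the constraints. Hence $x'=x^*$, and every limit point
$\lambda'$ lies in $\mathcal M$. This proves (i). Together with \eqref{eq:mod}
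and \eqref{eq:lim}, it also shows that $\mathcal L(t)\to D^*$.

{\it Stability.} Let $o(1)$ denote quantities that tend to zero with the distance
from the history to $(x^*,\lambda^*)$. By continuous dependence, the solution is
within $o(1)$ of this equilibrium up to the time $5\bar\tau$. In particular
$Z_\pm(\bar\tau)\le o(1)$ for each source, and $aq$ is bounded away from zero on
$[\bar\tau,2\bar\tau]$. By \eqref{eq:Z}, we may take $t_1=t_2=2\bar\tau$ in the
proof of Lemma \ref{lem:track}, and so $t_0=3\bar\tau$. On $[0,5\bar\tau]$, the
functions $\rho_l$ and $S_i$ are $o(1)$. Integrating the second part of
\eqref{eq:S} gives $\int_{3\bar\tau}^{4\bar\tau}r_i^2=o(1)$. Hence
$\mathcal L(4\bar\tau)=D^*+o(1)$. Since $\mathcal L$ decreases to $D^*$,
\eqref{eq:lyap} gives $\int_{4\bar\tau}^\infty\rho_l^2=o(1)$. By \eqref{eq:mod},
uniformly for $t\ge5\bar\tau$,
\[
D(\lambda(t))+\frac{12}5\sum_i\eta_iS_i(t)\le D^*+o(1),\qquad
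\Lambda_i(t)=\sum_{l\in\mathcal R_i}\lambda_l(t)+o(1).
\]
As $D$ is continuous and coercive, $\dist(\lambda(t),\mathcal M)=o(1)$. So
$\Lambda_i$ stays in a fixed compact subset of $(0,\infty)$, and
$\bar x_i(\Lambda_i)=x_i^*+o(1)$. Finally $S_i=o(1)$, and $S_i$ is a convex
function of $x_i$ that vanishes only at $\bar x_i(\Lambda_i)$. Therefore
$x_i=x_i^*+o(1)$ uniformly in time.
\end{proof}

\begin{remark}
The constant $N_l$ in \eqref{eq:aqm} may be replaced by any larger one, since
this only strengthens the second inequality in \eqref{eq:link}. An overestimate
of the number of sessions thus does not affect Theorem \ref{th:main}.
\end{remark}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{QoS GUARANTEE AT A SINGLE ROUTER}\label{sec:qos}

We first check that stability has not been obtained by making the local response
arbitrarily slow. Consider one link and omit its index. At the equilibrium all
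the windows equal $W^*=c/h>1$, and $p^*=2/(2+W^{*2})$. A session of source $i$
receives $\alpha_i=x_i^*p^*$ marks per unit of time, so $1/\alpha_i$ is its
congestion period. Let $\alpha_{\min}=\min_i\alpha_i$.

\begin{proposition}\label{prop:speed}
For one link under the hypotheses of Theorem \ref{th:main}, every characteristic
root of the linearized closed loop satisfies $\re s<-\alpha_{\min}/7$.
\end{proposition}

\begin{proof}
Near the equilibrium, the reflection and the saturation are inactive. With
$v_i=\delta V_i/W^{*2}$, the linearization is
\[
\dot v_i=-\alpha_i\Bigl(v_i+\frac{\delta\lambda(t-\tau_i^b)}{p^*}\Bigr),\qquad
\delta\dot\lambda=\frac{p^{*2}}{4N}\sum_i\eta_ix_i^*\,v_i(t-\tau_i^f).
\]
A root with $\re s\ge-\alpha_{\min}/7$ would satisfy
\[
0=s+\frac1{4N}\sum_i\eta_i\frac{\alpha_i^2e^{-s\tau_i}}{s+\alpha_i}
=s+\frac1{4N}\sum_i\eta_i\bigl(\alpha_i-s\,g_i\bigr),\qquad
g_i=\frac{\alpha_i}{s+\alpha_i}\Bigl(1+\alpha_i\int_0^{\tau_i}e^{-st}dt\Bigr).
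\]
Since $\alpha_i\tau_i=2W^*/(2+W^{*2})\le1/\sqrt2$, we have
$|g_i|\le\frac76\bigl(1+2^{-1/2}e^{1/(7\sqrt2)}\bigr)<2.1$. Thus
$s(1-\zeta)=-\bar\alpha/4$, with $|\zeta|\le0.525$ and
$\bar\alpha=\sum_i\eta_i\alpha_i/N$. As $\re\frac1{1-\zeta}\ge\frac1{1+|\zeta|}$,
we get $\re s\le-\bar\alpha/6.1<-\alpha_{\min}/7$, a contradiction.
\end{proof}

We now restore the queue. In the model of \cite{Ari09}, one router of capacity
$C$ holds $b(t)$ packets, and \eqref{eq:rate} is replaced by
\begin{equation}\label{eq:queue}
x_i(t)=\frac{W_i(t)}{\tau_i+b(t)/C},\qquad
\dot b(t)=\Bigl[\sum_i\eta_ix_i(t-\tau_i^f)-C\Bigr]^+_{b(t)} .
\end{equation}
As in that paper, delays that appear in the argument of a variable are frozen at
their equilibrium values. Our target queue is empty, so these values are the
propagation delays $\tau_i=\tau_i^f+\tau_i^b$.

Divide the sources into classes $\mathcal S_l$, each with its own probability
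$p_l$ and its own target $c_l$. In \eqref{eq:signals}, the classes play the role
of the links and each route consists of one class. A single class gives a common
marking probability. One class per source gives the structure of \cite{Ari09},
with prescribed rates $c_i/\eta_i$. A queue hides part of the demand from the
router, so we let the router remember its recent backlog:
\begin{equation}\label{eq:aqm2}
\begin{gathered}
\hat b_l(t)=\max\Bigl\{b(s):\ 0\le s\le t,\ \int_s^tp_lm_l\le2\Bigr\},\\
\dot p_l=p_l^2(1-p_l)\,\sat_{\varepsilon m_l}\!
\Bigl(\frac{(1+\hat b_l)\,y_l-c_l}{2N_l}\Bigr).
\end{gathered}
\end{equation}
The memory lasts for two marks at the rate of the slowest session, so again no
delay is used. An admissible history now includes a continuous function $b\ge0$.
On bounded intervals of positive times, $b$ is Lipschitz and $p_lm_l$ is bounded
away from zero. Hence $\hat b_l$ depends on the solution in a locally Lipschitz
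way, and the closed loop is well posed as before.

\begin{theorem}\label{th:queue}
Consider \eqref{eq:signals}, \eqref{eq:reno} and \eqref{eq:queue} under the AQM
\eqref{eq:aqm2}. Assume \eqref{eq:feas}, let $\sum_lc_l=\gamma C$ with
$\gamma<1$, and let $0<\varepsilon\le(1-\gamma)/4$. Then, for every admissible
history, $b(t)=0$ for all sufficiently large $t$, and
$x_i(t)\to c_l/(h_l\tau_i)$ for $i\in\mathcal S_l$. In particular, with one class
per source, $x_i(t)\to c_i/\eta_i$.
\end{theorem}

\begin{proof}
We first show that $b(t)=O(t)$. Since $a_i(t)\le W_i(t-\tau_i)/\tau_i$, there is
$K$ such that $W_i(t)\le K(1+t)$ and $\dot b(t)\le K(1+t)$. If $t\ge\bar\tau$ and
$b(t)\ge K'(1+t)$ with $K'>K\bar\tau$, then
$b(t-\tau_i^f)\ge(K'-K\bar\tau)(1+t)$, and so
$x_i(t-\tau_i^f)\le CK/(K'-K\bar\tau)$. For large $K'$ this forces
$\dot b(t)<0$, which proves the claim. Hence $a_i$ and $m_l$ are bounded below by
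a positive multiple of $1/(1+t)$. The speed limit \eqref{eq:slew} depends only on
the saturation level, so Lemma \ref{lem:track} applies to every source.

Let $t$ be large, and put
\[
w_l=\max\Bigl(1,\sqrt{2(1-p_l)/p_l}\Bigr),\qquad
\tilde y_l(t)=\sum_{i\in\mathcal S_l}\eta_i\frac{W_i(t-\tau_i^f)}{\tau_i}.
\]
For $i\in\mathcal S_l$, Lemma \ref{lem:track}(a) gives
$|\ln(W_i(t+\tau_i^b)/w_l(t))|\le-\frac12\ln(1-\mu)\le\varepsilon$. With part
(c) of the lemma, we obtain
\begin{equation}\label{eq:band}
e^{-7\varepsilon/4}\,h_lw_l\le\tilde y_l\le e^{7\varepsilon/4}\,h_lw_l .
\end{equation}
By part (d), $\int_{t-\tau_i^f}^tp_lm_l\le6/5$, so that
$\hat b_l(t)\ge b(t-\tau_i^f)$. Also $C\tau_i>1$ by \eqref{eq:feas}. Therefore
\begin{equation}\label{eq:dom}
y_l\le\tilde y_l\le(1+\hat b_l)\,y_l .
\end{equation}
Whenever $h_lw_l\ge c_le^{2\varepsilon}$, inequalities \eqref{eq:band} and
\eqref{eq:dom} give $(1+\hat b_l)y_l\ge c_le^{\varepsilon/4}$. Then
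$\dot\lambda_l\ge\kappa p_l^2/(1+t)$ with a constant $\kappa>0$, and $w_l$
decreases. This cannot last forever, because $w_l$ would reach $1$ and
$h_l<c_l$. So $h_lw_l\le c_le^{2\varepsilon}$ for all $l$ from some time on, and
\[
\sum_ly_l\le\gamma Ce^{15\varepsilon/4}\le\gamma e^{1-\gamma}C<C .
\]
The queue thus empties in finite time and stays empty. Since $w_l$ is bounded,
$p_lm_l$ is then bounded away from zero, and $\hat b_l$ also vanishes after a
finite time. From then on, each class follows the one-link system of Theorem
\ref{th:main}, whose equilibrium window is $c_l/h_l$.
\end{proof}

In this model, the queueing delay and its jitter are therefore exactly zero after
a finite time, at any utilization $\gamma<1$. By Proposition \ref{prop:speed},
the rates then converge exponentially.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{THE NEED FOR FLOW INFORMATION}\label{sec:no}

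Near a one-link equilibrium the saturation in \eqref{eq:aqm} is inactive, and the
only flow information in use is the number of sessions. We now show that one
cannot do without any such information. Consider
\eqref{eq:signals}--\eqref{eq:rate} with one link of target $c$, shared by $N$
sessions with a common RTT $\tau$. An {\it aggregate AQM} is a system
\[
\dot\xi=F(\xi,y),\qquad p=H(\xi,y)\in(0,1),\qquad\xi\in\mathbb R^n,
\]
where $F$ and $H$ are continuously differentiable and may depend on $c$, but not
on $N$ or on the delays. The state may contain integrators, virtual queues and
averaging filters.

\begin{theorem}\label{th:no}
No aggregate AQM has the following property: for every integer $N\ge1$ and every
$\tau>N/c$, the closed loop has exactly one equilibrium, this equilibrium
satisfies $y=c$, and all its characteristic roots have negative real parts.
\end{theorem}

\begin{proof}
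Suppose that one does. Fix $N$ and $\tau>N/c$, and let $(\xi^*,p^*)$ be the
equilibrium. Put $A=\partial_\xi F(\xi^*,c)$ and $\Delta(s)=\det(sI-A)$. The
linearized AQM has the transfer function $P/\Delta$ for a polynomial $P$. With
$\alpha=cp^*/N$ and $g=c/(2p^*(1-p^*))$, the characteristic equation is
\begin{equation}\label{eq:char}
(s+\alpha)\Delta(s)+g\alpha\,e^{-s\tau}P(s)=0 .
\end{equation}
Zero is not a root, so the implicit function theorem continues the equilibrium
differentiably in $\tau$. Along this curve $y=c$, whence $F(\xi^*,c)=0$ and
$H(\xi^*,c)=2/(2+(c\tau/N)^2)$. Differentiating in $\tau$ shows that
$d\xi^*/d\tau$ is a nonzero vector in the kernel of $A$. Thus $\Delta(0)=0$, and
then $P(0)\ne0$. We can therefore write
\[
-g\alpha\tau\,P(s)/\Delta(s)=\beta s^{-d}e^{\psi(s)},
\]
where $d\ge1$, $\beta\ne0$, and $\psi$ is analytic near $0$ with $\psi(0)=0$.

Now replace $(N,\tau)$ by $(kN,k\tau)$, with $k$ a positive integer. The same
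window and the same $\xi^*$ form an equilibrium. In \eqref{eq:char}, $\alpha$
becomes $\alpha/k$ and $\tau$ becomes $k\tau$, while $g$, $\Delta$ and $P$ do not
change. For small nonzero $s=z/(k\tau)$, the equation reads
\[
z^d(z+\alpha\tau)e^z=\beta(k\tau)^de^{\psi(z/(k\tau))} .
\]
Put $\ell=d\ln(k\tau)$ and $z=\ell-(d+1)\ln\ell+\log\beta+\zeta$, for any fixed
value of the complex logarithm. The equation becomes
\[
\ell^{-d-1}z^d(z+\alpha\tau)\,e^\zeta-e^{\psi(z/(k\tau))}=0 .
\]
As $k\to\infty$, the left-hand side tends to $e^\zeta-1$ uniformly on
$|\zeta|\le1$. By Rouch\'e's theorem it has a zero in this disc for large $k$.
The corresponding root has a positive real part, a contradiction.
\end{proof}

\begin{remark}
The mechanism is the familiar conflict between integral action and long delays.
Adaptive controllers that lower their gain irreversibly, as in \cite{Log97},
have a continuum of equilibria and are not covered by Theorem \ref{th:no}.
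\end{remark}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{NUMERICAL EXAMPLE}\label{sec:ex}

The example of \cite{Ari09} has $C=2500$ packets/s and three sources of ten
sessions each. Take one class per source and assign $80$ packets/s to every
session, so that $\gamma=0.96$ and $\varepsilon=0.01$ is allowed. If $\hat x_i$
denotes the rate of one session as measured at the router, \eqref{eq:aqm2}
becomes
\[
\dot p_i=p_i^2(1-p_i)\,\sat_{0.01\hat x_i}
\Bigl(\frac{(1+\hat b_i)\hat x_i-80}2\Bigr).
\]
By Theorem \ref{th:queue}, this one law empties the queue and equalizes the rates
for all propagation RTTs above $12.5$ ms, however they are split into forward and
backward delays. For the values $110$, $210$ and $310$ ms of \cite{Ari09}, the
probabilities converge to about $2.52\%$, $0.70\%$ and $0.32\%$, none of which is
supplied to the router. Proposition \ref{prop:speed} guarantees local decay rates
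of at least $0.28$, $0.080$ and $0.037$ s$^{-1}$. These figures are computed from
the fluid model; no packet-level simulation has been carried out.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{CONCLUSION}

In the fluid model with constant delays, TCP Reno does not have to be replaced in
order to be stable at every scale. If each link knows its number of sessions and
the rate of the slowest one, the law \eqref{eq:aqm} drives every network that
satisfies \eqref{eq:feas} to its optimal allocation, from any admissible initial
state. At one router, the same principle handles the queueing delay and gives the
service differentiation sought in \cite{Ari09}, with an empty queue in place of a
positive set point.

Three questions are left open. We have not treated queue-dependent RTTs with
several routers. We have no convergence rate for general networks, where the
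price of an unsaturated link decays only like $1/t$. Finally, we do not know
whether Theorem \ref{th:main} remains true without the saturation, in which case
counting the sessions would be enough.

\end{document}
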